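# Differentiating Bayes' Rule Turns Deep Networks into Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Khan, Immer, Abedi, and Korzepa showed that two Gaussian posterior approximations for deep networks are exact posteriors of linear models, and therefore correspond to Gaussian-process regression. One is a Laplace approximation at a minimum of the loss, and the other is an iterate of a variational algorithm. In this paper, we prove both results with one chain of four equalities. We differentiate the log-posterior of the linear model and find the algorithm's update already written there. The proof needs no natural parameters, no formula for products of Gaussians, and no completion of squares. It covers any number of Monte Carlo samples, and also applies to the singular Hessian of the softmax loss.

## 1 Introduction

A deep neural network (DNN) is trained by iterative optimization, while a Gaussian process (GP) is trained by conditioning on data. The DNN2GP approach of Khan et al. [8] connects the two procedures. It builds a Gaussian approximation over the weights (Step A), identifies it with the posterior of a linear model (Step B), and rewrites that model as a GP (Step C). The main results of [8], Theorems 1 and 2, establish Step B for the Laplace approximation and for variational inference (VI).

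The original proofs go from the algorithm to the model. They convert the update into natural parameters, assemble a density, and factor it into a Gaussian prior and Gaussian likelihoods. Most of the work lies in this conversion and factorization.

Our goal is to show that neither is needed. We go from the model to the algorithm, and we compare gradients of log-densities. Differentiation removes every normalizing constant and leaves an affine function of the weights. Its slope is the precision update, and its value at the current mean gives the mean update. This proves the VI result, which contains the Laplace result as the case of step size one at a stationary point.

### 1.1 Related Work

The theorems, the linear models, and the three steps are due to [8]. Immer [4, Theorem 3.1] reaches the Laplace result through an intermediate generalized linear model and treats VI separately; see also [5]. Pan et al. [13] explain the Laplace result by comparing its covariance with that of linear regression.

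The reading of a natural-gradient step as conjugate inference goes back to Khan and Lin [9]. Wilkinson et al. [15] develop it for Newton and Gauss–Newton methods. The most compact account we know is by Khan [7], who builds on [11] and obtains a quadratic surrogate centered at the current mean. These derivations pass through natural parameters. Section 5 compares them with ours.

Our ingredients are classical. The transformed outputs are a version of the working responses of iteratively reweighted least squares [12]. Score matching [3] rests on the fact that the gradient of a log-density determines the density. The closest arguments in spirit come from filtering: Bell and Cathey [1] identify the iterated Kalman update with the Gauss–Newton method, and Humpherys et al. [2] derive the Kalman filter from a Newton step on a quadratic. We contribute only the use of these ideas to shorten and merge the proofs in [8].

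## 2 Deep Networks, Linear Models, and GPs

Let $f_w(x)\in\mathbb R^K$ be a model that is differentiable in its weights $w\in\mathbb R^P$. Given data $\{(x_i,y_i)\}_{i=1}^N$ and $\delta>0$, the training loss is

$$\bar\ell(w):=\sum_{i=1}^N \ell\big(y_i,f_w(x_i)\big)+\tfrac12\delta\,w^\top w. \tag{1}$$

We write $J_w(x)$ for the $K\times P$ Jacobian of $f_w(x)$. The *residual* $r_w(x,y)$ and the *noise precision* $\Lambda_w(x,y)$ are the gradient and Hessian of $\ell(y,\cdot)$ at $f_w(x)$. By the chain rule, one term of the sum has gradient $J^\top r$. The generalized Gauss–Newton (GGN) approximation to its Hessian is $J^\top\Lambda J$. As in [8], we assume $\Lambda\succ0$; Appendix B relaxes this.

All our linear models have the form

$$z_j=A_jw+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,L_j^{-1}),\qquad w\sim\mathcal N(m,V). \tag{2}$$

Here $w$ and the $\epsilon_j$ are independent, and $A_j$, $L_j\succ0$, $m$, and $V\succ0$ are held fixed when conditioning. By Bayes' rule, the log-posterior is the log-prior plus the log-likelihoods plus a constant. Differentiating gives

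$$-\nabla_w\log p(w\mid z)=V^{-1}(w-m)+\sum_j A_j^\top L_j(A_jw-z_j). \tag{3}$$

Two positive smooth densities on $\mathbb R^P$ whose logarithms have the same gradient have a constant ratio. Both integrate to one, so they are equal. Therefore, **to prove that the posterior is $\mathcal N(\mu,\Sigma)$, it suffices to check that (3) equals $\Sigma^{-1}(w-\mu)$.** This is the only tool we use for Step B.

Step C is the usual passage from weights to functions [14]. Suppose $A_j=A(x_j)$ for a feature map $A$, and put $h(x):=A(x)w$. Any finite set of values of $h$ is a linear image of $w$, so

$$h\sim\mathcal{GP}\big(A(x)m,\;A(x)VA(x')^\top\big). \tag{4}$$

Since $z_j=h(x_j)+\epsilon_j$, the linear model and GP regression with prior (4) give the same joint law to observations and test values. Hence their predictive distributions agree.

## 3 Matching Minima of the Loss to a GP via the Laplace Approximation

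**Step A (Laplace Approximation):** Let $w_*$ satisfy $\nabla\bar\ell(w_*)=0$, as every local minimum does. Write $J_i,r_i,\Lambda_i$ for the quantities of Section 2 at the weights $w_*$ and the example $(x_i,y_i)$. The Laplace-GGN approximation is $\mathcal N(w_*,\Sigma_*)$, where

$$\Sigma_*^{-1}:=\delta I+\sum_{i=1}^N J_i^\top\Lambda_iJ_i. \tag{5}$$

**Step B (Linear Model):** Let $\widetilde{\mathcal D}$ consist of the inputs $x_i$ and the transformed outputs $\tilde y_i:=J_iw_*-\Lambda_i^{-1}r_i$. We model these as

$$\tilde y_i=J_iw+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\Lambda_i^{-1}),\qquad w\sim\mathcal N(0,\delta^{-1}I). \tag{6}$$

**Theorem 1** (Khan et al. [8]). *Under the model (6), $p(w\mid\widetilde{\mathcal D})=\mathcal N(w\mid w_*,\Sigma_*)$.*

This is a special case of Theorem 2 below. Appendix A.1 also writes out the direct proof.

**Step C (GP Model):** By (4), the model (6) predicts exactly as GP regression does with mean zero and kernel $\delta^{-1}J_{w_*}(x)J_{w_*}(x')^\top$. Up to the factor $\delta^{-1}$, this is the neural tangent kernel [6] at $w_*$.

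## 4 Matching Iterations of an Optimizer to a GP via VI

**Step A (Variational Inference):** The VOGGN algorithm of [8] is the variational online-Newton method [10] with GGN Hessians and Monte Carlo expectations. At iteration $t$ it holds a Gaussian $\mathcal N(\mu_t,\Sigma_t)$ and draws points $w_t^{(1)},\dots,w_t^{(S)}$ from it.

We let $j=(i,s)$ range over all $NS$ pairs of an example and a draw. Write $J_j,r_j,\Lambda_j$ for the quantities of Section 2 at the weights $w_t^{(s)}$ and the example $(x_i,y_i)$. The estimated gradient and curvature are

$$g_t:=\delta\mu_t+\frac1S\sum_jJ_j^\top r_j,\qquad H_t:=\delta I+\frac1S\sum_jJ_j^\top\Lambda_jJ_j. \tag{7}$$

With step size $0<\beta_t\le1$, the update is

$$\Sigma_{t+1}^{-1}=(1-\beta_t)\Sigma_t^{-1}+\beta_tH_t,\qquad \mu_{t+1}=\mu_t-\beta_t\Sigma_{t+1}g_t. \tag{8}$$

**Step B (Linear Model):** Let $\widetilde{\mathcal D}_t$ consist of the inputs and the transformed outputs $\tilde y_j:=J_j\mu_t-\Lambda_j^{-1}r_j$. We model these as

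$$\tilde y_j=J_jw+\epsilon_j,\qquad \epsilon_j\sim\mathcal N\big(0,S(\beta_t\Lambda_j)^{-1}\big),\qquad w\sim\mathcal N(m_t,V_t), \tag{9}$$

where

$$V_t^{-1}:=(1-\beta_t)\Sigma_t^{-1}+\beta_t\delta I,\qquad m_t:=(1-\beta_t)V_t\Sigma_t^{-1}\mu_t. \tag{10}$$

This is the model of [8, Appendix A.2], with its independent blocks listed separately. Both Gaussians are well defined, because $\Sigma_{t+1}^{-1}\succeq V_t^{-1}\succeq\beta_t\delta I$.

**Theorem 2** (Khan et al. [8]). *For any $\mu_t$, any $\Sigma_t\succ0$, and any points $w_t^{(1)},\dots,w_t^{(S)}$, the model (9) has posterior $p(w\mid\widetilde{\mathcal D}_t)=\mathcal N(w\mid\mu_{t+1},\Sigma_{t+1})$.*

The proof is in Appendix A.2. The main text of [8] states the case $S=1$ and writes the sample $w_t$ where its appendix has the mean $\mu_t$. Appendix A.3 derives the posterior of that model too.

**Step C (GP Model):** We apply (4) with inputs $(x,s)$. The resulting GP has mean $J_{w_t^{(s)}}(x)\,m_t$ and kernel $J_{w_t^{(s)}}(x)\,V_t\,J_{w_t^{(s')}}(x')^\top$.

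**The Deterministic Optimizer:** The OGGN method of [8] evaluates all derivatives at the mean. This is the choice $S=1$ and $w_t^{(1)}=\mu_t$, which Theorem 2 includes.

## 5 Comparison with Earlier Proofs

The proof of Theorem 2 in [8] has five stages:

1. It derives recursions for the two natural parameters.
2. It substitutes them into a Gaussian density and splits the result into factors.
3. It merges powers of the prior and of the previous iterate into one Gaussian.
4. It stacks the samples into block matrices.
5. It completes the square in each likelihood factor.

Theorem 1 has a separate proof of the same kind. The account in [7] obtains the factorization quickly, because it starts from an update written in natural parameters. To reach Theorem 2 from there, one must still identify that update with (8) and carry out stages 3 and 5.

Our proof has none of these stages. Stage 1 is unnecessary because we expand around $\mu_t$, so (8) is used as written. Stages 2, 3, and 5 are unnecessary because we start from the factors and add their log-gradients. Stage 4 is unnecessary because (3) is already a sum over observations.

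One could also quote the posterior formula for Bayesian linear regression and substitute into it. For Theorem 1 that route is short too, but it leaves the Gaussian calculation inside the quoted formula. Our argument does not use this formula.

## 6 Discussion

We have proved both DNN2GP theorems by differentiating Bayes' rule once. The proof uses the transformed outputs only through the equation

$$\Lambda_j(J_j\mu_t-\tilde y_j)=r_j. \tag{11}$$

In words, they are chosen so that the linear model has the network's residuals at the current mean. This explains why the result extends to other feature maps and to the softmax loss (Appendix B). As in [8], the theorems identify an approximation with the posterior of a surrogate model. They do not bound its distance from the true posterior of the network.

## A Proofs

### A.1 Proof of Theorem 1

By (3), the definition of $\tilde y_i$, and (5),

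$$-\nabla_w\log p(w\mid\widetilde{\mathcal D})=\delta w+\sum_iJ_i^\top\big[\Lambda_iJ_i(w-w_*)+r_i\big]=\Sigma_*^{-1}(w-w_*)+\nabla\bar\ell(w_*).$$

The last term is zero, so the posterior is $\mathcal N(w_*,\Sigma_*)$. ∎

### A.2 Proof of Theorem 2

For every $w$,

$$
\begin{aligned}
-\nabla_w\log p(w\mid\widetilde{\mathcal D}_t)
&=V_t^{-1}(w-m_t)+\frac{\beta_t}{S}\sum_jJ_j^\top\Lambda_j(J_jw-\tilde y_j)\\
&=(1-\beta_t)\Sigma_t^{-1}(w-\mu_t)+\beta_t\delta w+\frac{\beta_t}{S}\sum_jJ_j^\top\big[\Lambda_jJ_j(w-\mu_t)+r_j\big]\\
&=\big[(1-\beta_t)\Sigma_t^{-1}+\beta_tH_t\big](w-\mu_t)+\beta_tg_t\\
&=\Sigma_{t+1}^{-1}(w-\mu_{t+1}).
\end{aligned}
\tag{12}
$$

The first equality is (3). The second inserts the definitions of $V_t$, $m_t$, and $\tilde y_j$. The third collects terms using (7) and $\delta w=\delta(w-\mu_t)+\delta\mu_t$. The fourth is the update (8). Hence the posterior is $\mathcal N(\mu_{t+1},\Sigma_{t+1})$. ∎

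This proof does not use A.1, and contains it. Take $\beta_t=S=1$ and $\mu_t=w_t^{(1)}=w_*$. Then (9) is (6), $g_t=0$, and $H_t=\Sigma_*^{-1}$.

### A.3 The Model Centered at a Sample

The main text of [8] takes one point $w_t$ and uses it in place of $\mu_t$ in both $\tilde y_j$ and $m_t$. Since $\mu_t$ is arbitrary in Theorem 2, that model has posterior $\mathcal N(w_{t+1},\Sigma_{t+1})$, where

$$w_{t+1}:=w_t-\beta_t\Sigma_{t+1}\nabla\bar\ell(w_t).$$

This is the conclusion printed in [8], with $w_{t+1}$ read as the step taken from $w_t$. It is related to the VOGGN mean in (8) by

$$w_{t+1}-\mu_{t+1}=(I-\beta_t\delta\Sigma_{t+1})(w_t-\mu_t).$$

For $\beta_t<1$ the matrix on the right is invertible, because $\Sigma_{t+1}^{-1}\succ\beta_t\delta I$. The two means then agree exactly when $w_t=\mu_t$, as in OGGN. For a random draw, the VOGGN statement therefore needs the centering at $\mu_t$, which is the one used in the appendix of [8].

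## B Other Feature Maps, Priors, and Losses

The first two extensions below make precise remarks in [8]. All three use the calculation (12).

### B.1 Other Feature Maps

The calculation never uses that $J_j$, $r_j$, and $\Lambda_j$ are derivatives. It holds for any $Q\times P$ matrices $J_j$, vectors $r_j\in\mathbb R^Q$, and positive-definite $Q\times Q$ matrices $\Lambda_j$, provided the same ones enter (7) and (9).

In the Laplace case, the posterior covariance is (5) and the posterior mean is $w_*-\Sigma_*(\delta w_*+\sum_iJ_i^\top r_i)$. Thus Theorem 1 holds for such a choice if and only if $\delta w_*+\sum_iJ_i^\top r_i=0$. This is automatic when each $J_i^\top r_i$ is the exact gradient of its loss term.

### B.2 Other Priors

For a prior proportional to $e^{-R(w)}$, replace $\delta\mu_t$ and $\delta I$ in (7) by the gradient $b$ and Hessian $C$ of $R$, evaluated at $\mu_t$ or averaged over the draws. Replace (10) by

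$$V_t^{-1}:=(1-\beta_t)\Sigma_t^{-1}+\beta_tC,\qquad m_t:=\mu_t-\beta_tV_tb.$$

We assume $V_t^{-1}\succ0$, so that (9) has a proper prior. In the second line of (12), $\delta w$ becomes $C(w-\mu_t)+b$, and the other lines are unchanged. The Laplace case follows by the same specialization as in A.2.

### B.3 Softmax Loss

For softmax probabilities $\pi$ and a one-hot label $y$, we have $r=\pi-y$ and $\Lambda=\operatorname{diag}(\pi)-\pi\pi^\top$. This matrix is positive semidefinite but singular, so $\Lambda^{-1}r$ is undefined. However, the entries of $r$ sum to zero, so $u:=\operatorname{diag}(\pi)^{-1}r$ satisfies

$$\Lambda u=r-\pi(\mathbf 1^\top r)=r.$$

Set $\tilde y_j:=J_j\mu_t-u_j$, so that (11) holds. Replace the observation model in (9) by

$$\Lambda_j^{1/2}\tilde y_j=\Lambda_j^{1/2}J_jw+\epsilon_j,\qquad \epsilon_j\sim\mathcal N\big(0,(S/\beta_t)I\big).$$

For this model, (3) is again the first line of (12), and (11) gives the second. The remaining lines are unchanged, so both theorems hold. ∎
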